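# Counting the peers of an expander overlay with short messages: √n peers and n^{3/4} messages

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many messages one peer needs to estimate the size of an overlay, or to sample a peer uniformly. Peers know their neighbours' identifiers, and messages have O(log n) bits, where n is a known upper bound on the size. We consider static overlays with constant vertex expansion and conductance, and arbitrary degrees. On such overlays, random walk methods can need a linear number of steps.

We give a method, *Sketch&Tour*, that performs both tasks with Õ(n^{3/4}) messages while waking Õ(√n) peers. It assumes shared randomness, a known lower bound on the expansion, and direct communication between awake peers.

In the same asynchronous model, we prove that any protocol waking t peers and sending M messages has t = Ω̃(√n) and M√t = Ω̃(n). Up to logarithmic factors, our method thus wakes as few peers as possible, and sends as few messages as any protocol that does so. Every protocol needs Ω̃(n^{2/3}) messages, so the √n cost suggested by the birthday paradox cannot be attained in general.

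## 1 Introduction

Massoulié, Le Merrer, Kermarrec and Ganesh [13] asked for generic ways of counting the N peers of an overlay, and for the best trade-off between cost and accuracy. Their Random Tour method has linear cost. Their Sample&Collide method uses about √N samples, each at a cost proportional to the average degree d̄. Later work reduced the total to about √N + d̄ on rapidly mixing overlays [9], and showed that this is optimal for random walks [6, 8].

The term d̄ can be of order N on very well connected overlays. If a leaf is attached to each peer of a clique, a walk takes order N steps to see one leaf. A peer, however, is not restricted to forwarding a walker. As in [13], it knows all its neighbours, and it can compute on that list. We ask how much this helps when every message is short.

### 1.1 Model

The overlay is a connected graph G = (V,E) with N ≤ n peers and m edges. Identifiers have O(log n) bits. Each peer knows n, its own identifier and those of its neighbours, and all peers share a random string.

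Initially only the *initiator* is awake. A dormant peer wakes on receiving a message, which must come from a neighbour. Awake peers may also address one another directly. Messages have O(log n) bits and are delivered asynchronously. Local computation is free.

Write ∂S for the set of peers outside S with a neighbour in S. Write vol(S) for the sum of the degrees in S, and e(S,S′) for the number of edges between S and S′.

**Definition 1** For α ∈ (0,1], G is an *α-expander* if |∂S| ≥ α|S| whenever |S| ≤ N/2, and e(S,V∖S) ≥ α vol(S) whenever vol(S) ≤ m.

The second condition is the usual rapid mixing assumption. It does not suffice alone: if one unknown member of a clique may carry a linear number of leaves, a linear number of peers must be woken.

### 1.2 Results

The notation Õ hides factors polynomial in log n, 1/α and 1/ε.

**Theorem 1** *Given n, α and ε ∈ (0,1), there is a protocol that, on every α-expander with at most n peers, wakes Õ(√n) peers and sends Õ(n^{3/4}) messages. It returns an estimate N̂ with P(|N̂−N| > εN) ≤ ε, and an awake peer whose law is within variation distance ε of uniform.*

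**Theorem 2** *There are constants α₀, c > 0 such that the following holds for large n. Suppose that, on every α₀-expander with at most n peers, a protocol wakes at most t peers and sends at most M messages. Suppose that it either estimates N to within N/20 with probability at least 2/3, or returns an awake peer whose law is within 1/20 of uniform. Then*

$$t\ge c\sqrt{n/\log n},\qquad M\sqrt t\ \ge\ c\,n/\log^3 n .$$

*In particular, M = Ω(n^{2/3}/log² n).*

For constant α ≤ α₀ and constant ε ≤ 1/20, the message complexity with Õ(√n) awake peers is therefore n^{3/4}, up to logarithmic factors. When any number of peers may be woken, we only locate the exponent between 2/3 and 3/4.

Section 2 reviews related work. Sections 3 and 4 prove the two theorems, and Section 5 concludes. Four technical proofs are in the appendix.

## 2 Related Work

### 2.1 Counting and sampling

Katzir, Liberty and Somekh [9] estimate N from O(√N + d̄) stationary samples. Ben-Hamou, Oliveira and Peres [6] determine the optimal dependence on the relaxation time for estimators that observe random walks.

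Kanade, Mallmann-Trenn and Verdugo [8] prove an Ω(d̄) lower bound when neighbours are requested one at a time. They ask what happens with access to whole neighbourhoods. Chierichetti and Haddadan [7] charge one unit per downloaded neighbour list and prove an Ω(t_mix d̄) bound, where the mixing time satisfies t_mix = o(N/d̄²). At constant mixing time, that bound is below √N. Theorem 2 shows a larger cost, which comes from the length of messages.

Our estimator extends the Random Tour of [13]. Launching tours from a contracted set of peers is an idea used by Avrachenkov, Ribeiro and Sreedharan [2].

### 2.2 Networks with known neighbours

Finding an edge that leaves a set by cancelling its internal edges is due to Ahn, Guha and McGregor [1]. King, Kutten and Thorup [10] used this to save messages. Mashreghi and King [12] build a spanning tree asynchronously with Õ(N^{3/2}) messages, and Lemma 1 obtains the same exponent on a sampled subgraph.

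Lower bounds in this setting must cope with each edge being known to two peers. Earlier ones concern comparison-based protocols [3], one-round sketches [14] and spanner construction [17]. Our Lemma 7 uses ideas from the set disjointness bounds of Razborov [16], Bar-Yossef et al. [5] and Klauck [11]. We prove the version we need.

## 3 The Sketch&Tour method

The method first identifies a *kernel* of peers that carries almost all the edges. It then counts the remaining peers by tours that avoid the kernel.

Take constants 1 ≪ C₁ ≪ C₀, and set

$$\kappa=C_1\log n,\quad \Lambda=\frac{C_0\log n}{\alpha\varepsilon},\quad p_0=n^{-1/2},\quad q=\Lambda^{12}\sqrt n,\quad r=\lceil n^{1/4}\rceil .$$

A *hash* assigns independent uniform values in [0,1] to identifiers, using the shared string. "With high probability" (w.h.p.) means with failure probability at most a sufficiently large inverse power of n. A sum of independent [0,1]-valued variables with mean μ is w.h.p. at most 2μ+κ, and is within a factor 2 of μ if μ ≥ κ.

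The initiator directs every operation. We obtain errors O(ε), and bound expected costs on an event of probability 1−O(ε). Aborting at 1/ε times these costs and rescaling ε gives Theorem 1.

### 3.1 Preliminary sampling

A lazy walk of O(α⁻² log n) steps samples a peer from π(v) = deg(v)/2m, with negligible pointwise relative error. Under π, the mean of 1/deg is 1/d̄. So Õ(√n) samples certify w.h.p. either that d̄ ≤ 4Λ²q or that d̄ ≥ Λ²q.

In the first case we use the estimator of [9]. It has error at most εN, with probability 1−ε, from O(ε⁻³ max(√N,d̄)) samples (see [8, Theorem 3.1]). Accepting a sample v with probability 1/deg(v) gives a uniform peer. From now on, assume that d̄ ≥ Λ²q.

Repeatedly delete peers of degree below d̄/4. Fewer than m/2 edges are lost. The remaining set A⁰ has vol(A⁰) > m, and each of its members has at least d̄/4 neighbours in A⁰.

Fix a hash h₁. Each of Õ(√n) further samples wakes a random neighbour with h₁ ≤ p₀, if it has one. Call these neighbours *seeds*.

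W.h.p. every v ∈ A⁰ has at most 2p₀ deg(v) neighbours with h₁ ≤ p₀, and at least one of them lies in A⁰. A given member of A⁰ with h₁ ≤ p₀ is then chosen by a given sample with probability at least

$$\frac{\bar d}{4}\cdot\frac{1}{8mp_0}\ \ge\ \frac1{16\sqrt n}.$$

Hence w.h.p. **every peer of A⁰ is adjacent to a seed**.

### 3.2 Exploring a sampled subgraph

Split the identifiers into r random *groups*. Let R be a set of identifiers that contains the seeds and that every peer can recognise. Its *closure* is the union of the components of G[R] that contain a seed.

**Lemma 1** *With Õ(n^{3/4}) messages and O(q) awake peers, the initiator w.h.p. either obtains the closure of R, or finds more than q/r of its members in one group.*

We call the second outcome an *overflow*.

**Proof:** Give each pair of identifiers a shared random label of O(log n) bits. Grow a set from the seeds. On joining, a peer reports for each group j the XOR of the labels of its edges to peers of R in group j. This takes r messages.

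Edges with both ends in the current set cancel. So for each pair of groups, the initiator knows the XOR of the labels of the edges of G[R] between them that leave the set. If all these values vanish, it stops.

Otherwise it locates a leaving edge by binary search on edge names. Each step asks for a restricted XOR from the at most 2q/r members of the two groups. The new endpoint is woken and joins, and we stop if its group overflows.

Consider the execution in which every test for emptiness is answered correctly. It does not depend on the labels and makes polynomially many tests. So w.h.p. it is the actual execution. The cost is Õ(qr + q²/r). □

### 3.3 The kernel

Let J = ⌈4α⁻¹ ln n⌉, and take hashes h₁,…,h_J and h_*. For each *level* p = p₀, 2p₀, 4p₀,…, put

$$R_p=\{v:\min(h_1(v),\dots,h_J(v),h_*(v))\le p\}.$$

The *guardian* of a peer is its neighbour of smallest h_*. The *kernel* A is the set of peers whose guardian lies in the closure of R_p. Once that closure is known, membership in A can be tested with O(1) messages.

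A *draw* consists of three fresh hashes h′, h″ and z. It defines

$$X=\{h'\le p\},\qquad X'=\{h''\le p_0\},\qquad X''=\{z\le p_0\}.$$

To *explore a draw* is to apply Lemma 1 to R_p ∪ X ∪ X′ ∪ X″. If there is no overflow, this finds all of A∩X, together with all their neighbours in X′ ∪ X″.

At each level the initiator explores R_p, and then ⌈Λ²⌉ independent draws. It stops at the first overflow. From now on, p is the last level without overflow, A is its kernel, and ϱ = p/√n. Let Q be the set of peers woken so far, and let B = Q ∪ ∂Q. Note that |Q| = Õ(√n).

**Lemma 2** *With probability 1−O(ε), the level p exists and the following hold.*

(a) *vol(V∖A) ≤ Λ²N/p.*

(b) *In each draw at level p, |A∩X|/p is within a factor 2 of |A|. Moreover, |A| ≤ 2q/p and pN = Õ(n^{3/4}).*

(c) *|B| ≥ Λ¹⁰/ϱ.*

(d) *A further draw at level p overflows with probability at most ε.*

**Proof:** (a) Fix a level. Obtain Aⁱ from Aⁱ⁻¹ by adding all neighbours of those members of Aⁱ⁻¹ that have h_i ≤ p. By induction, every member of Aⁱ is adjacent to the closure of R_p.

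W.h.p. each peer with at least κ/p neighbours in Aⁱ⁻¹ belongs to Aⁱ. The conductance bound then gives

$$\mathrm{vol}(V\setminus A^i)\le(1-\alpha)\,\mathrm{vol}(V\setminus A^{i-1})+\kappa N/p .$$

So vol(V∖A^J) ≤ 1 + κN/(αp).

A peer y is in A if its guardian lies in A^J and has h_* ≤ p. The guardian is a uniform neighbour, independent of A^J, and it has h_* > p with probability at most 1/(p deg y). Averaging over h_*,

$$\mathbf E\,\mathrm{vol}(V\setminus A)\le \mathrm{vol}(V\setminus A^J)+N/p\le\Lambda N/p .$$

Markov's inequality gives (a) at all of the O(log n) levels simultaneously.

(b) By (a), A spans at least m/2 edges, so |A| ≥ √m. The first claim follows by concentration. Without overflow we have |A∩X| ≤ q, and hence p ≤ 2q/√m.

Since m ≥ d̄²/2, this forces p ≤ 3/Λ², so the search does stop. Since m ≥ N√n, it also gives pN ≤ 2qn^{1/4}. W.h.p. level p₀ does not overflow, because each of its explorations selects at most 2Λ√n/r + κ peers per group.

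(c) The hashes and group of a peer affect the execution only once that peer is awake or adjacent to an awake peer. List the peers in the order in which this happens, and reveal their values in that order.

W.h.p., for every s, each exploration at level 2p selects at most 4Λps/r + κ of the first s peers in any one group. The overflow therefore implies |B| ≥ q/(Λ²p) = Λ¹⁰/ϱ.

(d) Condition on the seeds, the groups and R_p. A level whose draws overflow with probability more than ε is passed with probability at most exp(−εΛ²). □

### 3.4 Tours: bias and variance

Let Y ⊂ V∖A. A *tour* from y ∈ Y is a continuous time random walk on G−A. It crosses each edge at rate 1, and is killed at rate 1 while it is in Y.

**Lemma 3** *Let Z, T ⊂ V satisfy |Z| ≤ Λ⁻³|T| and ∅ ≠ T ⊂ A∪Y. Suppose that Y contains every peer of V∖A with a neighbour in A∖Z. Then there is a set U with |V∖U| ≤ ε²N such that:*

(i) *the expected time spent at v ∈ V∖A, summed over the tours from all y ∈ Y, is at most 1, and equals 1 if v ∈ U;*

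(ii) *the times τ_y that these tours spend in U satisfy Σ_y E τ_y² ≤ 36Λ²N²/|T|.*

The proof is in Section 6.1. The set Z represents peers of the kernel whose edges we cannot use.

The initiator explores one fresh draw, and aborts if it overflows. It launches a tour from each y ∈ Y with probability ϱ, as described below, and returns

$$\hat N=\frac{|A\cap X|}{p}+\frac{\text{total duration of the tours}}{\varrho}.\tag{1}$$

A tour at v picks a random neighbour at rate deg(v), and moves there unless the neighbour is in A. At rate 1 it also tests whether v ∈ Y. By Lemmas 3(i) and 2(a), the expected number of attempted moves is at most ϱ vol(V∖A) = Õ(√n). Each peer is tested at most ϱ times on average.

### 3.5 Launching the tours

We distinguish two cases, according to the value of |A∩X| in the last successful draw of the search.

**Small kernel: |A∩X| < 2Λ⁶√n.** Here |A| ≤ 4Λ⁶/ϱ. Take Z = A, T = B and Y = B∖A. Lemma 2(c) gives the hypotheses of Lemma 3.

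Each peer of Q reports those among itself and its neighbours for which a fresh hash is at most ϱ. Tours start from the reported peers that are not in A. To test whether a peer is in Y, the initiator sends it the list Q.

These operations take Õ(√n(ϱN+1)) = Õ(n^{3/4}) messages and wake Õ(√n) peers. The launches are independent.

**Large kernel: |A∩X| ≥ 2Λ⁶√n.** Here |A| ≥ Λ⁶/ϱ, and we take T = A. A few peers of A may have very many neighbours outside A, and a sample would miss them. We therefore limit the number of outside peers that rely on any one of them.

For x ∈ A, let

$$w(x)=\min\Big(1,\ \sqrt n\,\min\{z(y):y\notin A,\ y\text{ adjacent to }x\}\Big),$$

with w(x) = 1 if there is no such y. Give each edge a fresh shared uniform priority u ∈ [0,1]. An edge xy with x ∈ A and y ∉ A is *admissible* if u(xy) ≤ w(x).

Let Y be the set of peers outside A that have an admissible edge. The *parent* of y ∈ Y is the other end of its admissible edge of smallest u.

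Let Z = {x ∈ A : w(x) < 1}. Then E|Z| ≤ p₀ vol(V∖A) ≤ Λ²/ϱ. So |Z| ≤ Λ⁻³|T| with probability 1−O(ε). Every edge from A∖Z to V∖A is admissible, so Lemma 3 applies.

**Lemma 4** *W.h.p. every peer is the parent of O(κ√n) peers. Moreover, if y ∉ A has W(y) admissible edges, then its parent, or the absence of one, can be determined with c(y) messages, where*

$$(1+W(y))\,c(y)=\tilde O\big(\deg y+|A|/\sqrt n\big).$$

The proof is in Section 6.2. We launch a tour from y if and only if y ∈ X′ and its parent is in X. This has probability p₀p = ϱ.

To find these peers, each explored peer of (X′∪X″)∖A reports its neighbours in X. The expected cost is O(q + ϱ vol(V∖A)). The initiator now knows w on A∩X, and hence all admissible edges between A∩X and X′. For each such edge it computes the parent of the outer end.

Together with the tests made during the tours, these computations cost on average at most

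$$\varrho\sum_{y\notin A}(1+W(y))\,c(y)=\tilde O\big(\varrho\,\mathrm{vol}(V\setminus A)+\varrho N|A|/\sqrt n\big)=\tilde O(\sqrt n).$$

The last step uses Lemma 2(a) and (b). Launches are correlated only when the two peers have the same parent.

### 3.6 Accuracy

The first term of (1) has mean |A| and variance at most N/p ≤ ε³N². In the second term, time spent outside U contributes at most ε²N on average.

Time spent in U contributes exactly |U∖A| on average. Two peers with the same parent are both launched with probability ϱ²/p. By Lemmas 3 and 4, the variance of this contribution is in both cases at most

$$\Big(\frac1\varrho+\frac{O(\kappa\sqrt n)}{p}\Big)\sum_y\mathbf E\,\tau_y^2=O\Big(\frac{\kappa\Lambda^2N^2}{\varrho|T|}\Big)\le\varepsilon^3N^2 ,$$

because ϱ|T| ≥ Λ⁶. Hence |N̂−N| = O(εN) with probability 1−O(ε).

For sampling, write (1) as N̂ = Σ_v ℓ(v), where ℓ(v) is the contribution of peer v. Return v with probability ℓ(v)/N̂. Since E ℓ(v) ≤ 1, the probability that N̂ is accurate and v is returned is at most (1+O(ε))/N. The variation distance from uniform is therefore O(ε). This proves Theorem 1. □

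## 4 The lower bound

### 4.1 The overlay

We may assume that t ≤ M+1. We may also assume that t ≤ n^{2/3}, since otherwise the conclusion is immediate. Our overlays have at most 2n peers, which affects only the constants.

The identifiers are 1,…,n. The initiator is a *core* peer. Every other peer is independently a core peer, a *decoy* or an *exit*, with probabilities 2/3, 1/6 and 1/6. Edges are independent, with the following probabilities:

- 1/2 between two core peers;
- δ = c₁/t between a core peer and a decoy, where c₁ is a small constant;
- σ = 10 (ln n)/n between a core peer and an exit.

There are no other edges. Call this graph G, and obtain G⁺ by attaching a new leaf to each exit. With probability 1−o(1), both are α₀-expanders for an absolute constant α₀ (Section 6.3).

The executions on G and G⁺ agree until an exit wakes, and the two sizes have ratio 7/6+o(1). A counting protocol must therefore wake an exit with probability at least 1/3−o(1). A sampling protocol must do so with probability at least 1/6−1/20−o(1). In either case, we can fix all the randomness of the protocol so that this probability, over G, is at least 1/20.

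Deliver messages one at a time, in the order in which they were sent. Each delivery triggers a *batch* of outgoing messages, which we cap at M. For a parameter K, stop the run at the first of these events:

- a (t+1)-th peer is about to wake;
- more than M messages have been sent;
- an exit is about to wake;
- the K-th decoy has woken.

Let k be the number of decoys woken.

### 4.2 Exits are rarely found before decoys

**Lemma 5** *The run stops at an exit with probability at most 2(σ/δ) E k.*

**Proof:** Suppose that a dormant peer y is about to be woken. Condition on the types and neighbour lists of all awake peers; these determine the run so far.

If y is adjacent to an awake decoy, it is a core peer. Otherwise it is adjacent to j ≥ 1 of the t′ ≤ t awake core peers. The odds of its being an exit rather than a decoy are then

$$\Big(\frac\sigma\delta\Big)^j\Big(\frac{1-\sigma}{1-\delta}\Big)^{t'-j}\le\frac{2\sigma}\delta .$$

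Summing over wake-ups proves the claim. □

Take K = ∞ and use k ≤ t. This gives 1/20 ≤ 2σt²/c₁, which is the first bound of Theorem 2.

### 4.3 Decoys are expensive to find

**Lemma 6** *E k = O(√δ M log² n + K(δt + √δ log² n)), with a constant that does not depend on c₁.*

The proof reduces to a two-party problem for each core peer. It rests on the following inequality, proved in Section 6.4.

For 0 < 4ζ₀ ≤ η ≤ 1/4 and ζ ∈ [ζ₀,2ζ₀], define a law on pairs of bits (a,b) by

$$\mu_\zeta(1,1)=\zeta,\qquad \mu_\zeta(0,1)=1-\eta-\zeta,$$
$$\mu_\zeta(1,0)=\eta/2-(\zeta-\zeta_0),\qquad \mu_\zeta(0,0)=\eta/2+(\zeta-\zeta_0).$$

Its two marginals do not depend on ζ.

**Lemma 7** *Let F: {0,1}^I × {0,1}^I → [0,1] be nonzero and of the form*

$$F(a,b)=f(a)\sum_{W\subset I,\ |W|\le K}g_W(b)\,\mathbf 1[a=0\text{ on }W],$$

*where f, g_W ≥ 0, and g_W(b) = 0 unless b = 1 on W. Let Φ(ζ) be the mean of F when the pairs (a_i,b_i) are independent with law μ_ζ. Then*

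$$\ln\frac1{\Phi(2\zeta_0)}\le e^{32\zeta_0/\eta}\Big(\ln\frac1{\Phi(\zeta_0)}+6\zeta_0K\Big).$$

**Proof of Lemma 6:**

*Step 1: marking.* Put θ = √δ. Mark each core peer other than the initiator with probability θ, independently of the run. The marked peers send and receive O(θM) messages on average. So they wake O(θM) decoys, and their batches can be encoded in O(θM log n) bits on average.

Let 𝒳 be the set of unmarked core peers. Condition on 𝒳, on the set of exits, and on all edges among these peers. We average over this conditioning when we sum over 𝒳.

Let I be the set of remaining peers. For i ∈ I, put b_i = 1 if i is a decoy and b_i = 0 if i is marked. For x ∈ 𝒳, let aˣ ∈ {0,1}^I record the neighbours of x in I. Let ℬ consist of b and all edges with no end in 𝒳.

Given ℬ, the vectors aˣ are independent. For each x, the pairs (aˣ_i,b_i) are independent with law μ_{ζ₀}, where η = 4θ/(1+4θ) and ζ₀ = (1−η)δ. Note that ζ₀/η ≤ θ.

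*Step 2: isolating one peer.* Record the run as a sequence Π of *items*. Each batch is an item, whose author is its sender. When a decoy i wakes, including the K-th, we first record the bits aˣ_i for all x ∈ 𝒳. Each is a separate item with author x.

Given ℬ and the past, the next author is determined. A decoy's batch is determined too. An item with author x ∈ 𝒳 is determined once aˣ is also given.

Let P be the true law of (ℬ,aˣ,Π). Define Q_x by drawing (ℬ,aˣ) as before and generating the items of x truthfully. Every other item is drawn from its P-conditional law given ℬ and the past only. On a history of P-probability zero, we halt. By the chain rule,

$$\Delta_x:=\mathrm{KL}(P\|Q_x)=I(a^x;\Pi\mid\mathcal B)-\sum_{\text{items of }x}H(\text{item}\mid\mathcal B,\text{past}).$$

Independence gives Σ_x I(aˣ;Π | ℬ) ≤ H(Π | ℬ). Expanding H(Π | ℬ) item by item, only the batches of marked peers survive the subtraction. Hence

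$$\mathbf E\sum_{x\in\mathcal X}\Delta_x=O(\theta M\log n).\tag{2}$$

*Step 3: doubling the density of decoy edges.* Define the *view* τ of x to be ∅ if x never wakes. Otherwise τ consists of:

- the messages that x receives and the batches that it sends;
- the set S of woken decoys i with aˣ_i = 1;
- the subset S₀ ⊂ S of those that woke before x did.

Every decoy woken by x lies in S∖S₀.

Let Q′_x be defined like Q_x, with μ_{2ζ₀} in place of μ_{ζ₀}. Fix τ ≠ ∅. Its probability given (aˣ,b) vanishes unless both vectors equal 1 on S.

On the other coordinates, this probability has the form required by Lemma 7. Here f indicates that x answers the messages in τ with the batches in τ. The weight g_W(b) is the probability that the rest of the process produces τ and wakes exactly the decoys S∪W, when it is fed those batches and the bits prescribed by S.

The coordinates in S contribute a factor ζ^{|S|}, and Φ(ζ₀) ≥ Q_x(τ). Therefore

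$$\ln\frac{Q'_x(\tau)}{Q_x(\tau)}\ge|S|\ln2-O\Big(\theta\ln\frac1{Q_x(\tau)}+\delta K\Big).\tag{3}$$

Before x wakes, the run depends on aˣ only through the recorded bits. The law of b is the same under Q_x and Q′_x. Passing to Q′_x doubles the probability of each recorded 1 and lowers that of each recorded 0. So for each value of S₀,

$$Q'_x(x\text{ wakes},S_0)\le2^{|S_0|}Q_x(x\text{ wakes},S_0).$$

Put Γ(τ) = 2^{−|S₀|}Q′_x(τ)/Q_x(τ) for τ ≠ ∅, and Γ(∅) = 1. The last inequality shows that Γ has mean at most 1 under Q_x. The entropy inequality E_P ln Γ ≤ Δ_x + ln E_{Q_x}Γ then gives E_P ln Γ ≤ Δ_x.

We also have E_P ln(1/Q_x(τ)) ≤ H(τ) + Δ_x. Combining these facts with (3),

$$\mathbf E_P\big[\text{number of decoys woken by }x\big]=O\big(\Delta_x+\theta H(\tau)+\delta K\,P(x\text{ wakes})\big).\tag{4}$$

*Step 4: summation.* A nonempty view takes O(log n) bits for each message and each element of S. Give the empty view weight 1−1/n in the code, so that it costs O(1/n).

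Since δtK ≤ K, a union bound shows that w.h.p. any t core peers and K decoys span O((t+K) log n) edges. The entropies H(τ) therefore sum, on average, to

$$O\big(M\log n+(t+K)\log^2n\big).$$

Now sum (4) over x, use (2) and t ≤ M+1, and add the decoys woken by marked peers. This proves the lemma. □

### 4.4 The trade-off

Take K = ⌈δ/(200σ)⌉. By Lemma 5, the run stops at an exit with probability at most 1/50. Without the rule involving K, it does so with probability at least 1/20. Hence P(k = K) ≥ 1/40, and E k ≥ K/40.

We know that t = Ω(√(n/log n)), so √δ log² n → 0. For small c₁, the second term in Lemma 6 is thus at most K/80. It follows that

$$M=\Omega\Big(\frac{K}{\sqrt\delta\,\log^2n}\Big)=\Omega\Big(\frac{n}{\sqrt t\,\log^3n}\Big).$$

Finally, t ≤ M+1 gives M = Ω(n^{2/3}/log² n). This proves Theorem 2. □

## 5 Conclusion

On overlays with constant vertex expansion and conductance, counting and sampling take a sublinear number of short messages, whatever the degrees. About √n peers must take part, and with that many peers, about n^{3/4} messages are necessary and sufficient.

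Two questions remain open. The first is whether waking more peers can bring the cost below n^{3/4}. The second is whether vertex expansion alone suffices for Theorem 1.

## 6 Appendix

### 6.1 Proof of Lemma 3

We start with a standard pruning argument (compare [4]). Let D be a largest subset of V∖Z with |D| ≤ N/2 and |∂D∖Z| ≤ α|D|/2. Expansion gives |D| ≤ 2|Z|/α.

Put U = V∖(Z∪D). Then |V∖U| ≤ 3|Z|/α, which is at most both ε²N and |T|/2.

Let S ⊂ U be nonempty, with |S| ≤ |U|/2. If |S∪D| ≤ N/2, the maximality of D gives |∂S∩U| ≥ α|S|/2. Otherwise |S| ≥ N/4, and |∂S∩U| ≥ α|S| − 3|Z|/α ≥ α|S|/2. So G[U] has vertex expansion at least α/2.

We use [15, Theorem A]: a graph on N vertices with vertex expansion ψ supports a symmetric stochastic matrix with spectral gap Ω(ψ²/log N). Let P be such a matrix for G[U]. Its gap is at least Λ⁻².

For a function f that vanishes on A, put

$$\mathcal E(f)=\sum_{xy\in E(G-A)}(f(x)-f(y))^2+\sum_{y\in Y}f(y)^2 .$$

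If an edge of G[U] joins A to a peer y ∉ A, then y ∈ Y. The total P-weight at y is at most 1. So the Dirichlet form of P is at most 𝓔(f). With f̄ denoting the mean of f on U,

$$\sum_U(f-\bar f)^2\le\Lambda^2\mathcal E(f),\qquad\sum_{T\cap U}f^2\le\mathcal E(f).$$

These inequalities give f̄²|T∩U| ≤ 4Λ²𝓔(f). Hence

$$\sum_Uf^2\le\frac{18\Lambda^2N}{|T|}\,\mathcal E(f).\tag{5}$$

Let V′ be the union of the components of G−A that meet Y. Applying (5) to the indicator of any other component shows that U∖A ⊂ V′.

On V′, the matrix L of 𝓔 is positive definite, and L⁻¹(y,v) is the expected time that a tour from y spends at v. Since L is symmetric and L**1** = **1**_Y, we have Σ_{y∈Y} L⁻¹(y,v) = 1. This proves (i).

Let φ be the indicator of U∖A, and let f = L⁻¹φ. The Markov property gives E τ_y² = 2L⁻¹(φf)(y). Summing over Y,

$$\sum_y\mathbf E\,\tau_y^2=2\langle\varphi,f\rangle=2\mathcal E(f).$$

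By Cauchy–Schwarz and (5), ⟨φ,f⟩² ≤ 18Λ²N²𝓔(f)/|T|. This proves (ii). □

### 6.2 Proof of Lemma 4

If x ∈ A has d ≥ 1 neighbours outside A, then w(x) ≤ κ√n/d w.h.p. So x has O(κ√n) admissible edges, which proves the first claim.

To find the parent of y, examine its edges xy in increasing order of u. If x ∈ A, scan the neighbours of x with z < u(xy)/√n, in increasing order of z, until one outside A is found. The edge is admissible exactly when there is none. Stop at the first admissible edge.

W.h.p., for all s simultaneously, O(|A|s+κ) peers of A have z ≤ s. So examining xy costs

$$O\big(\kappa+|A|\min(u(xy),w(x))/\sqrt n\big).$$

Condition on z. Let s(v) = Σ min(v,w(x)), the sum being over the neighbours x of y in A. This is the expected number of admissible edges at y with u ≤ v. Let v₀ be the largest v ≤ 1 with s(v) ≤ κ. W.h.p. the following hold.

- The search examines only edges with u ≤ v₀. Indeed, if v₀ < 1, then one of these edges is admissible except with probability e^{−κ}.
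- There are O(v₀ deg y + κ) such edges.
- Over those of them that lead to A, the sum of min(v₀,w(x)) is O(κv₀). Its terms are at most v₀, and its mean is v₀s(v₀).
- W(y) = O(κ/v₀), since s(1) ≤ s(v₀)/v₀ by concavity.

Thus c(y) = O(κv₀(deg y + |A|/√n) + κ²). Multiply the first term by 1+W(y) = O(κ/v₀), and the second by 1+W(y) ≤ 2 deg y. This gives the claim. □

### 6.3 Expansion of G and G⁺

With probability 1−o(1), three standard facts hold.

- The numbers of peers of each type are within o(n) of their means.
- Every split of the core whose smaller side has s peers is crossed by Ω(ns) edges.
- The decoys and exits can be matched into the core, since δ ≥ σ and σ is above the threshold for bipartite matchings.

The matching partitions either graph into paths of at most three peers, each containing exactly one core peer.

For vertex expansion, let S contain at most half of the peers. A path that meets both S and its complement contains a peer of ∂S. If there are fewer than |S|/6 such paths, then at least |S|/6 paths lie inside S, and at least |S|/6 lie outside it. In that case Ω(n|S|) core edges leave S. In both cases |∂S| = Ω(|S|).

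For conductance, let S be the side of a cut that contains at most half of the core, and let S_c be its core part. Then e(S,V∖S) = Ω(vol S_c).

An edge from a decoy or exit of S to the core either crosses the cut or ends in S_c. A leaf edge inside S can be charged to a core edge of its exit. Hence vol(S) = O(e(S,V∖S) + vol S_c) = O(e(S,V∖S)). □

### 6.4 Proof of Lemma 7

Generate each pair (a_i,b_i) by first choosing an independent *mode* D_i, as follows.

- Mode 1 carries the mass of (1,0) and half the mass of (0,0).
- Mode 2 carries the mass of (0,1) and the other half of the mass of (0,0).
- Mode 3 carries the mass of (1,1).

Fix i, and condition on all the other modes. Let F_{st} be the conditional mean of F when (a_i,b_i) = (s,t). Then

$$\Phi'(\zeta)=\sum_i\mathbf E\,[F_{11}-F_{10}-F_{01}+F_{00}].$$

Given the other modes, a and b are independent away from i. Also, whenever b_j = 1 with j ≠ i, the bit a_j is determined by D_j. The conditional means therefore factor:

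$$F_{00}=f_0g_0,\quad F_{10}=f_1g_0,\quad F_{11}=f_1g_1,\quad F_{01}=f_0(g_1+g').$$

Here all factors are nonnegative, and g′ collects the terms with i ∈ W. By the inequality of arithmetic and geometric means,

$$F_{11}-F_{10}-F_{01}+F_{00}\ \ge\ -\big(\sqrt{f_1g_0}-\sqrt{f_0g_1}\big)^2-f_0g'\ \ge\ -2\big(\sqrt{F_{10}}-\sqrt{F_{01}}\big)^2-3f_0g'.$$

Since |W| ≤ K and μ_ζ(0,1) ≥ 1/2, we have Σ_i E f₀g′ ≤ 2KΦ.

Write Ent(F) = E[F ln F] − E F ln E F. Given all the modes D, the coordinates are independent. Superadditivity of relative entropy and F ≤ 1 then give

$$\sum_i\mathbf E\,\mathrm{Ent}\big(\mathbf E[F\mid D,a_i,b_i]\ \big|\ D\big)\le\mathrm{Ent}(F)\le\Phi\ln(1/\Phi).$$

For any nonnegative function F̃, Ent(F̃) ≥ Var(√F̃). Each of the two points in mode 1 or mode 2 has mass at least η/4. So the i-th term on the left is at least

$$\frac\eta8\,\mathbf E\Big[\big(\sqrt{F_{10}}-\sqrt{F_{00}}\big)^2+\big(\sqrt{F_{01}}-\sqrt{F_{00}}\big)^2\Big]\ \ge\ \frac\eta{16}\,\mathbf E\big(\sqrt{F_{10}}-\sqrt{F_{01}}\big)^2 .$$

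Combining these bounds,

$$\Phi'\ge-\frac{32}{\eta}\,\Phi\ln\frac1\Phi-6K\Phi .$$

Apply Grönwall's inequality to ln(1/Φ) on [ζ₀,2ζ₀] to conclude. □
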